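# Tail Estimation of the Spectral Density from the Signs of a Differentiable Gaussian Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a stationary Gaussian random field on $\mathbb R^d$ have spectral density of order $(1+|\lambda|)^{-(d+2\nu)}$, with $\nu$ in a known compact subinterval of $(1,\infty)$. At $n$ sites in the unit cube, chosen independently of the field, we record only whether the field exceeds an unknown level. The field is differentiable, so fractal methods do not reveal $\nu$. We show that, on the event that the level is crossed, $\nu$ can be estimated consistently from increasingly dense sites if and only if $d\ge2$. Suppose further that $d\ge 2$ and that the tail is an isotropic power law up to a square integrable relative error, as for the Matérn model with $d=2,3$. For independent uniform sites and any $\delta>0$, we construct an estimator with error at most $n^{-\rho+\delta}$, with high probability on the same event, where $\rho=(d-1)/\{2(\nu+d-1)\}$. No design and no estimator improves this exponent on a set of $\nu$ of positive measure. On a regular grid we obtain a slower polynomial rate, which is not shown to be optimal.

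*Keywords:* binary image, clipped Gaussian random field, fixed-domain asymptotics, optimal rate, Porod's law, smoothness parameter

## 1. Introduction

The law of a centered stationary Gaussian random field $Z$ on $\mathbb R^d$ with spectral density $f$ is determined by
$$\operatorname{cov}\{Z(x),Z(x')\}=\int_{\mathbb R^d}\exp\{i\lambda^T(x-x')\}f(\lambda)\,d\lambda .$$
When one realization is sampled densely on a bounded domain, the high frequency part of $f$ is what can be learned and what matters for interpolation (Stein, 1999). Wu, Lim and Xiao (2013) therefore modeled only the tail,
$$f(\lambda)\sim c|\lambda|^{-\theta}\quad\text{as }|\lambda|\to\infty,\qquad \theta=d+2\nu, \tag{1}$$
and estimated its parameters from values on a grid. Their method reaches beyond the fractal range $\nu<1$, and they suggested applying it to images of materials. However, it needs exact Gaussian values. An image records a monotone function of the field with finitely many levels, and a segmented image of a two-phase material records only two.

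We ask whether the tail exponent of a differentiable field survives this loss. The data are the signs
$$S(x_i)=\operatorname{sgn}\{Z(x_i)-u\},\qquad i=1,\dots,n, \tag{2}$$
where $u$ is unknown and $\nu$ lies in a known compact subinterval of $(1,\infty)$. All statements refer to the event that $Z$ crosses $u$ in the domain.

Under two-sided power bounds on $f$, the exponent is consistently estimable exactly when $d\geq2$. If $d\geq 2$ and the relative error in (1) is also square integrable, the best exponent of convergence over all estimators and all designs independent of $Z$ is
$$\rho(\nu)=\frac{d-1}{2(\nu+d-1)}. \tag{3}$$
Uniform random sites attain every smaller exponent at every $\nu$, and a larger exponent is possible only on a null set of $\nu$.

The next two subsections explain the idea and review earlier work. Section 2 gives the setting, Section 3 the estimators and theorems, and Section 4 an example. Section 5 discusses what remains open. The proofs are in the Appendices.

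### 1.1. Tail behavior and level sets

For $u=0$, two sites have different signs with probability $\pi^{-1}\arccos\operatorname{corr}\{Z(x),Z(x')\}$. At a small distance $r$ this is of order $r^\nu$ if $\nu<1$, which is the basis of fractal estimators. If $\nu>1$ it is of order $r$, whatever the value of $\nu$. The spectral form of this fact is Porod's law: a two-phase medium with a regular interface has a spectrum decaying like $|\lambda|^{-(d+1)}$ (Porod, 1951).

More is known in scattering theory. If the interface is infinitely smooth, the rotation averaged variogram of the medium has an expansion in odd powers of $r$ (Kirste and Porod, 1962; Ciccariello, 1995). We show that the interface of a single Gaussian realization first departs from this pattern at order $r^{2\nu-1}$, with a logarithmic factor if $\nu$ is an integer. We remove the odd powers with a kernel and estimate the exponent of what is left.

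The rate (3) has a simple interpretation. At scale $L$ the interface deviates from a polynomial surface by about $L^\nu$. The deviation can be seen if a slab of volume $L^{d-1}L^\nu$ contains a site, that is, if $L\gtrsim n^{-1/(\nu+d-1)}$. At the smallest such scale the interface has about $L^{-(d-1)}=n^{2\rho(\nu)}$ pieces, and this is the effective sample size.

The difficulty is bias. The interface is a nonlinear function of $Z$, and at this scale the error in reconstructing it is as large as the signal. Both effects must be removed to relative order $L^{(d-1)/2}$.

### 1.2. Related works

For exact Gaussian values, smoothness estimators were developed by Wu, Lim and Xiao (2013), Loh (2015), Wu and Lim (2016) and Loh, Sun and Wen (2021). Simas and Wallin (2026) proved local asymptotic normality for both tail parameters on grids, with rate $n^{-1/2}$ for the exponent. Castruccio (2026) gave an efficiency theory that includes irregular designs and Gaussian measurement error. These results do not apply to (2).

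For nondifferentiable paths, Feuerverger, Hall and Wood (1994) estimated the fractal index from level crossings, and Chan and Wood (2004) estimated it from smooth transformations of the field. For smooth fields, one excursion set has been used to estimate quantities such as geometric densities and anisotropy (Biermé et al., 2019; Azaïs, Dalmao and De Castro, 2025). We know of no earlier consistent estimator of $\nu>1$ from signs on a fixed domain.

The scale $n^{-1/(\nu+d-1)}$ and the advantage of random sites are familiar from boundary reconstruction (Korostelev and Tsybakov, 1993). Bibinger, Jirak and Reiß (2016) studied a related problem, the volatility of a rough boundary on the line. Our correction for sampling error is a second order influence function in the sense of Robins et al. (2008). We also use a standard finite range decomposition (see Hainzl and Seiringer, 2002) and the Fourier argument for local nondeterminism (Pitt, 1978). The lower bound controls relative entropy along an exploration, as Dewan and Muirhead (2023) do in percolation, and ends with a null set argument in the manner of Bahadur (1964).

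## 2. Preliminaries

Let $D=[0,1]^d$ and $\operatorname{sgn}0=1$. We observe sites $x_1,\dots,x_n\in D$ and the signs (2). The design may change with $n$ and may be random, but it is always independent of $Z$. It has *mesh* $h=h_n\to0$ if, with probability tending to one, every point of $D$ is within distance $h$ of a site. The sequence $h$ is deterministic and known.

Fix $\Theta=[\nu_-,\nu_+]\subset(1,\infty)$ and put $K=\lceil\nu_+\rceil$. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

**Assumption 1.** *The field $Z$ is centered, stationary and Gaussian, with spectral density $f$.*

(A) *$f(\lambda)\asymp(1+|\lambda|)^{-\theta}$ on $\mathbb R^d$, where $\theta=d+2\nu$ and $\nu\in\Theta$.*

(B) *$\int_{|\lambda|>1}\{|\lambda|^\theta f(\lambda)-c\}^2d\lambda<\infty$ for some $c>0$.*

We take a continuous version of $Z$. Let $\mathcal E$ be the event that $Z-u$ takes both positive and negative values in $D$. It has positive probability, and outside it all observed signs are almost surely equal. A statement holds *with high probability on $\mathcal E$* if the probability that $\mathcal E$ occurs and the statement fails tends to zero. An estimator is *consistent on $\mathcal E$* if, for every $\delta>0$, its error is at most $\delta$ with high probability on $\mathcal E$.

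In the rest of this section $d\ge2$. We first locate a piece of the interface. Let $S_h(x)$ be the sign at the site nearest to $x$, and put $R=1/\log(1/h)$. Fix an enumeration of the segments in $(0,1)^d$ that are parallel to an axis and have rational endpoints. Select the first segment whose endpoints have different values of $S_h$. Take a point of it at which $S_h$ changes, and round this point to the nearest $x^*\in R^2\mathbb Z^d$.

Relabel the axes so that the segment is parallel to the last one, and write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$. The *window* is
$$\mathcal B=\{(y,z):\ |y-y^*|_\infty\le R,\ |z-z^*|\le\sqrt R\},$$
and its *base* is $\{y:|y-y^*|_\infty\le R\}$. There are $O(R^{-2d})$ possible windows. The orientation and height of the interface are estimated by
$$\sigma=S_h(y^*,z^*+\sqrt R),\qquad g_h(y)=z^*-\frac\sigma2\int_{z^*-\sqrt R}^{z^*+\sqrt R}S_h(y,z)\,dz .$$
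Ties are broken by fixed measurable rules. If a construction cannot be carried out, the estimator is set to $\nu_-$.

Let $w(x)=w_0\{(x-x^*)/R\}$, where $w_0$ is smooth, $0\le w_0\le1$, $w_0=1$ on $\{|x|\le1/4\}$ and $w_0=0$ on $\{|x|\ge1/2\}$. Write $de$ for the uniform probability on the unit sphere. The local variogram of $F:\mathcal B\to\{-1,1\}$ is
$$\gamma_F(r)=\iint w(x)\,\mathbb I\{F(x+re/2)\ne F(x-re/2)\}\,de\,dx .$$

Choose a tuning constant $0<\epsilon<(\nu_--1)/(\nu_-+1)$ and an integer $M\ge(\nu_++d)/\epsilon$. Take a nonzero smooth $k_0\ge0$ with support in $(1,2)$, and put
$$k=\prod_{l=0}^M\Big(v\frac{d}{dv}+2l+2\Big)k_0 .$$
Integration by parts gives
$$\widehat k(\beta):=\int k(v)v^\beta dv=\prod_{l=0}^M(2l+1-\beta)\int k_0(v)v^\beta dv. \tag{4}$$
Thus the real zeros of $\widehat k$ are $1,3,\dots,2M+1$, and they are simple. The filtered variogram is
$$T_F(L)=\int k(v)\gamma_F(Lv)\,dv .$$

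Since $\mathbb I\{F(x)\ne F(x')\}=\{1-F(x)F(x')\}/2$, we can also write
$$T_F(L)=\iint A_L(x,x')\{1-F(x)F(x')\}\,dx\,dx', \tag{5}$$
where
$$A_L(x,x')=w\Big(\frac{x+x'}2\Big)\frac{k(|x-x'|/L)}{2s_dL|x-x'|^{d-1}}$$
and $s_d$ is the area of the unit sphere. Put $A_LF(x)=\int A_L(x,x')F(x')\,dx'$.

## 3. Main Results

The first estimator measures how far the interface is from a polynomial. Let $L_0=h^{1/(\nu_++1)}$, let $e_1$ be the first unit vector of $\mathbb R^{d-1}$, and put
$$\mathcal D=\inf_{\deg p\le K}\ \sup_{0\le t\le L_0}|g_h(y^*+te_1)-p(t)| .$$
Let $\tilde\nu$ be the point of $\Theta$ nearest to $\log\mathcal D/\log L_0$, with $\tilde\nu=\nu_+$ if $\mathcal D=0$.

**Theorem 1.**

(i) *If $d\ge2$, Assumption 1 (A) holds and the design has mesh $h\to0$, then $\tilde\nu$ is consistent on $\mathcal E$.*

(ii) *Let $d=1$, and let two fields satisfy Assumption 1 (A) with different values of $\nu$. Whatever the design and the levels, no estimator of $\nu$ is consistent on $\mathcal E$ for both.*

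**Remark 1.** Replacing $(Z,u)$ by $(aZ,au)$ with $a>0$ leaves the data unchanged. Hence $c$ is not identifiable, and $\theta$ is the only parameter in (1) that can be recovered.

To obtain rates, we minimize an objective function. Define
$$\beta_{al}(\mu)=1+a(2\mu-2)+2l,\qquad \mathcal J=\big(\{1,\dots,M\}\times\{0,\dots,M\}\big)\setminus\{(1,0)\},$$
and
$$\Pi_\mu(X)=(X-2^{2\mu-1})\prod_{(a,l)\in\mathcal J}\big(X-2^{\beta_{al}(\mu)}\big)^{M+1}=\sum_{i=0}^I\pi_i(\mu)X^i .$$
Put $\delta_0=\min(\nu_--1,1)/8$. Given a scale $L$ and estimates $\widehat T(2^iL)$ of $T_S(2^iL)$, set
$$\hat\nu=\mathop{\arg\min}_{\mu\in\Theta,\ |\mu-\tilde\nu|\le\delta_0}\ \Big|\sum_{i=0}^I\pi_i(\mu)\widehat T(2^iL)\Big| . \tag{6}$$
Below, a *dyadic number* is an integer power of 2.

**Theorem 2.** *Let $d\ge2$, let Assumption 1 (A) and (B) hold, and let the design have mesh $h\to0$. In (6), take $\widehat T=T_{S_h}$ and let $L$ be the largest dyadic number not exceeding $h^{2/(2\tilde\nu+d-1)}$. Let $\delta>0$. If $\epsilon$ is small enough, depending only on $\delta$, $d$ and $\Theta$, then with high probability on $\mathcal E$,*
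$$|\hat\nu-\nu|\le h^{\frac{d-1}{2\nu+d-1}-\delta}.$$

For independent uniform sites the sampling bias can be removed exactly. Split the sample into two halves. The first half has mesh $h=n^{-1/(2d)}$. Use it to find the window, $\sigma$ and $\tilde\nu$, and let $L$ be the largest dyadic number not exceeding $n^{-1/(\tilde\nu+d-1)}$.

Divide the base into equal cubes $Q$ with side between $L$ and $2L$. On each $Q$, let $\tilde g$ be a polynomial $p$ of degree at most $K$ that minimizes
$$\max_j\big[\sigma S(x_j)\{p(y_j)-z_j\}\big]_+ . \tag{7}$$
The maximum runs over the sites $x_j=(y_j,z_j)\in\mathcal B$ of the first half with $y_j\in Q$. This is a linear program.

On $\mathcal B$ put $\tilde S(y,z)=\sigma\operatorname{sgn}\{z-\tilde g(y)\}$ and $G=S-\tilde S$, and put $G=0$ elsewhere. If $x'_1,\dots,x'_N$ are the sites of the second half, define for $L'=2^iL$
$$\widehat T(L')=T_{\tilde S}(L')-\frac2N\sum_jG(x_j')A_{L'}\tilde S(x_j')-\frac1{N(N-1)}\sum_{j\ne l}A_{L'}(x_j',x_l')G(x_j')G(x_l'). \tag{8}$$

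**Theorem 3.** *Let $d\ge2$, let Assumption 1 (A) and (B) hold, and let the sites be independent and uniform on $D$. Define $\hat\nu$ by (6) and (8). Let $\delta>0$. If $\epsilon$ is small enough, depending only on $\delta$, $d$ and $\Theta$, then with high probability on $\mathcal E$,*
$$|\hat\nu-\nu|\le n^{-\rho(\nu)+\delta}.$$

The exponent cannot be improved, even if $\nu$ is the only unknown.

**Theorem 4.** *Let $d\ge2$. For each $\nu\in\Theta$ fix a level and a spectral density satisfying Assumption 1 (A) and (B) with that $\nu$. Take any sequence of designs with $n$ sites, any estimators $\nu_n^*$ based on (2), and any $\delta>0$. The set of $\nu$ for which*
$$|\nu^*_n-\nu|\le n^{-\rho(\nu)-\delta}\quad\text{with high probability on }\mathcal E$$
*has Lebesgue measure zero.*

**Remark 2.** A null set must be allowed in Theorem 4, since a constant estimator is exact at one value. Lemma 7 gives a two-point bound that holds throughout $\Theta$.

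**Remark 3.** Suppose that we observe an unknown nondecreasing function of $Z$, such as a quantized gray scale. Cutting it at a fixed value that separates two of its levels gives data of the form (2). Theorems 1 (i), 2 and 3 then apply, with no continuity or invertibility assumption on the function.

## 4. An Example

The Matérn density $f(\lambda)=c(\alpha^2+|\lambda|^2)^{-\nu-d/2}$ satisfies (A) in every dimension. Since $|\lambda|^\theta f(\lambda)-c=O(|\lambda|^{-2})$, it satisfies (B) for $d\le3$. The table gives the exponents of $n^{-1}$ in our bounds, up to the arbitrary loss $\delta$. For the grid, $h\asymp n^{-1/d}$.

| $d$ | $\nu$ | Uniform random sites (optimal) | Regular grid (Theorem 2) |
|---|---|---|---|
| 2 | 3/2 | 1/5 | 1/8 |
| 2 | 5/2 | 1/7 | 1/12 |
| 3 | 3/2 | 2/7 | 2/15 |
| 3 | 5/2 | 2/9 | 2/21 |

With exact values the exponent is $1/2$ (Simas and Wallin, 2026). Thresholding therefore costs a power of $n$, and the cost increases with the smoothness.

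## 5. Discussion

Under Assumption 1 (A), one level set of a differentiable Gaussian field determines the tail exponent as soon as $d\ge2$. Under (B) as well, (3) describes how fast it can be learned.

The optimal rate on a regular grid remains open, since Theorems 2 and 4 do not match there. The correction (8) relies on random sites. On a grid, the error depends on how the interface passes between lattice points.

We have not removed the factor $n^\delta$ or found a limit distribution, and the case $\nu=1$ is not covered. The estimator (6) is designed to prove attainability. Its filter is long when $\epsilon$ is small, and we have not studied its finite sample behavior.

## References

[1] Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry.* Springer, New York.

[2] Azaïs, J.-M., Dalmao, F. and De Castro, Y. (2025). Gaussian random field's anisotropy using excursion sets. arXiv:2512.11085.

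[3] Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley, Hoboken.

[4] Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.

[5] Bibinger, M., Jirak, M. and Reiß, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. *Ann. Appl. Probab.* **26** 2754–2790.

[6] Biermé, H., Di Bernardino, E., Duval, C. and Estrade, A. (2019). Lipschitz–Killing curvatures of excursion sets for two-dimensional random fields. *Electron. J. Stat.* **13** 536–581.

[7] Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

[8] Chan, G. and Wood, A. T. A. (2004). Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields. *Ann. Statist.* **32** 1222–1260.

[9] Ciccariello, S. (1995). Integral expressions of the derivatives of the small-angle scattering correlation function. *J. Math. Phys.* **36** 219–246.

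[10] Dewan, V. and Muirhead, S. (2023). Upper bounds on the one-arm exponent for dependent percolation models. *Probab. Theory Related Fields* **185** 41–88.

[11] Feuerverger, A., Hall, P. and Wood, A. T. A. (1994). Estimation of fractal index and fractal dimension of a Gaussian process by counting the number of level crossings. *J. Time Ser. Anal.* **15** 587–606.

[12] Hainzl, C. and Seiringer, R. (2002). General decomposition of radial functions on $\mathbb R^n$ and applications to $N$-body quantum systems. *Lett. Math. Phys.* **61** 75–84.

[13] Kirste, R. and Porod, G. (1962). Röntgenkleinwinkelstreuung an kolloiden Systemen. Asymptotisches Verhalten der Streukurven. *Kolloid-Z.* **184** 1–7.

[14] Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

[15] Loh, W.-L. (2015). Estimating the smoothness of a Gaussian random field from irregularly spaced data via higher-order quadratic variations. *Ann. Statist.* **43** 2766–2794.

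[16] Loh, W.-L., Sun, S. and Wen, J. (2021). On fixed-domain asymptotics, parameter estimation and isotropic Gaussian random fields with Matérn covariance functions. *Ann. Statist.* **49** 3127–3152.

[17] Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* **27** 309–330.

[18] Porod, G. (1951). Die Röntgenkleinwinkelstreuung von dichtgepackten kolloiden Systemen, I. *Kolloid-Z.* **124** 83–114.

[19] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

[20] Simas, A. B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

[21] Skorokhod, A. V. and Yadrenko, M. I. (1973). On absolute continuity of measures corresponding to homogeneous Gaussian fields. *Theory Probab. Appl.* **18** 27–40.

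[22] Stein, M. L. (1999). *Interpolation of Spatial Data.* Springer, New York.

[23] Stein, M. L. (2004). Equivalence of Gaussian measures for some nonstationary random fields. *J. Statist. Plann. Inference* **123** 1–11.

[24] Wu, W.-Y. and Lim, C. Y. (2016). Estimation of smoothness of a stationary Gaussian random field. *Statist. Sinica* **26** 1729–1745.

[25] Wu, W.-Y., Lim, C. Y. and Xiao, Y. (2013). Tail estimation of the spectral density for a stationary Gaussian random field. *J. Multivariate Anal.* **116** 74–91.

## Appendix A. The properties of the window and of $T_S(L)$

In this Appendix $d\ge2$. We discard the event, of vanishing probability, that some point of $D$ is farther than $h$ from all sites.

### A.1. The window

**Lemma 1.** *Under Assumption 1 (A), almost surely on $\mathcal E$ there are $B<\infty$ and $h_0>0$, depending only on $Z-u$, such that the following hold for $h<h_0$.*

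(a) *$\mathcal B\subset D$, $|\nabla Z|\le B$ on $D$, $|\partial_dZ|\ge1/B$ on $\mathcal B$, and $|Z(x^*)-u|\le BR^2$.*

(b) *The set $\{Z=u\}\cap\mathcal B$ is the graph of a function $g$ on the base, and $S=\sigma\operatorname{sgn}\{z-g(y)\}$ in $\mathcal B$ off this graph. Also $S_h=S$ in $\mathcal B$ where $|z-g(y)|>B^2h$, and $|g_h-g|\le2B^2h$.*

(c) *Let $\beta<\nu$. If $\ell$ is small enough, depending only on $Z-u$ and $\beta$, then on each subcube of the base with side at most $2\ell$, $g$ is within $\ell^\beta$ of a polynomial of degree at most $K$.*

*Proof.* By Kolmogorov's criterion applied to the derivatives, $Z\in C^\beta(D)$ for every noninteger $\beta<\nu$. Bulinskaya's lemma (Azaïs and Wschebor, 2009, Chapter 1) states that a $C^1$ process on a compact interval with uniformly bounded marginal densities almost surely has no point with value $u$ and derivative zero. Thus, almost surely, $Z-u$ is nonzero at all rational points and has only simple zeros on each listed segment.

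On $\mathcal E$, two rational points of opposite sign are joined by a chain of listed segments. Hence there is a first segment $\mathcal I$ on whose endpoints $S$ differs. For small $h$, $S_h=S$ at the endpoints of $\mathcal I$ and of its predecessors, so $\mathcal I$ is selected. Where $S_h$ changes, $|Z-u|\le h\sup_D|\nabla Z|$. Therefore $x^*$ is within $O(R^2)$ of one of the finitely many zeros on $\mathcal I$. At each of them $\partial_dZ\neq0$, which gives (a).

On $\mathcal B\cap\{z=z^*\}$ we have $|Z-u|=O(R)$. Since $R=o(\sqrt R)$, each vertical segment of $\mathcal B$ contains exactly one zero $g(y)$, and $g(y)-z^*=O(R)$. The inequality $|Z-u|\ge|z-g(y)|/B$ now gives (b).

By the implicit function theorem, $g$ is a restriction of one of finitely many fixed functions that are $C^\beta$ for all noninteger $\beta<\nu$. Taylor's theorem gives (c). □

Let $\mathcal E_B$ be the part of $\mathcal E$ on which the lemma holds with a given constant $B$. These events increase to $\mathcal E$, up to a null set. It therefore suffices to prove the upper bounds on each $\mathcal E_B$. From now on $B$ is fixed. Constants $C$, and those implied by $O(\cdot)$, may depend on $B$, the model and the tuning constants, but not on $h$, $L$ or the window.

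### A.2. A reference field

Let $\varphi$ be the convolution of a smooth nonnegative radial function with itself, chosen so that $\varphi(0)=1$ and $\varphi$ is supported in the unit ball. We also write $\varphi$ for its radial profile, an even function on $\mathbb R$. Let $Y_0,Y_1,\dots$ be independent centered stationary Gaussian fields with covariances
$$\int_{2^{-j-1}}^{2^{-j}}t^{2\nu-1}\varphi(x/t)\,dt,\qquad j\ge0. \tag{A.1}$$
Put $Y=\sum_jY_j$ and
$$V(\tau)=2\int_0^1t^{2\nu-1}\{1-\varphi(\tau/t)\}\,dt .$$
Thus $V(|x|)=\operatorname{var}\{Y(x)-Y(0)\}$. Let $\Lambda(\tau)=\log\tau$ if $\nu$ is an integer, and $\Lambda(\tau)=1$ otherwise.

**Lemma 2.**

(a) *$Y$ satisfies Assumption 1. If $Z$ satisfies Assumption 1 with the same $\nu$, then the law of $Z-u$ on $D$ is equivalent to that of $aY$ for some $a>0$.*

(b) *For every $m$, uniformly in $\nu\in\Theta$, $j\ge0$ and $t>0$,*
$$P\Big(\max_{|\alpha|\le m}2^{j(\nu-|\alpha|)}\sup_D|\partial^\alpha Y_j|>t\Big)\le C2^{jd}e^{-t^2/C}.$$

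(c) *For $0<\tau<1$, $V(\tau)=a_\nu\tau^{2\nu}\Lambda(\tau)+\tau^2V_0(\tau)$, where $V_0$ is smooth and even and $a_\nu\ne0$.*

*Proof.* (a) The spectral density $\widehat\varphi$ of $\varphi$ is a nonnegative radial Schwartz function, positive at zero. The spectral density of $Y$ is
$$f_Y(\lambda)=\int_0^1t^{\theta-1}\widehat\varphi(t\lambda)\,dt .$$
It is positive and continuous, and $|\lambda|^\theta f_Y(\lambda)$ tends to a positive limit faster than any power. Hence $Y$ satisfies Assumption 1, and $\int\{f/(a^2f_Y)-1\}^2d\lambda<\infty$ for a suitable $a$.

For two spectral densities of order $(1+|\lambda|)^{-\theta}$, this integral condition implies that the centered Gaussian laws are equivalent on bounded sets (Skorokhod and Yadrenko, 1973; Stein, 2004). Finally, by (A), the Cameron–Martin space contains every smooth compactly supported function. Subtracting a constant on $D$ therefore gives an equivalent law.

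(b) $Y_j$ has the law of $2^{-j\nu}Y_0(2^j\,\cdot)$, and the derivatives of the covariance of $Y_0$ are bounded uniformly in $\nu\in\Theta$. Apply the Borell–TIS inequality (Adler and Taylor, 2007) on each of $2^{jd}$ unit cubes.

(c) A change of variable gives
$$V(\tau)=2\tau^{2\nu}\int_\tau^\infty v^{-2\nu-1}\{1-\varphi(v)\}\,dv .$$
The range $v\geq1$ contributes a multiple of $\tau^{2\nu}$. With $m=\lfloor\nu\rfloor$, write $1-\varphi(v)=\sum_{l=1}^m\varphi_lv^{2l}+v^{2m+2}\psi(v)$, where $\psi$ is smooth and even. On $[\tau,1]$, the $l$th monomial contributes a multiple of $\tau^{2\nu}-\tau^{2l}$, or of $\tau^{2\nu}\log\tau$ if $l=\nu$. The remainder contributes a multiple of $\tau^{2\nu}$ together with the smooth even function
$$-2\tau^{2m+2}\int_0^1v^{2m+1-2\nu}\psi(\tau v)\,dv .$$
This proves the formula. If $a_\nu=0$, the covariance of $Y$ would be smooth along an axis. Then $f_Y$ would have finite moments of all orders in that direction, contrary to (a). □

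The signs and the event $\mathcal E$ are unchanged by positive scaling. Absolute continuity preserves convergence of probabilities to zero, also after averaging over an independent design. Hence **in Theorems 2–4 we may assume $Z-u=Y$.** We do so for the rest of this Appendix.

### A.3. Expansion of the filtered variogram

Averaging over directions smooths out the discontinuity of the sign function. The next lemma makes this precise, and it requires $d\ge2$.

**Lemma 3.** *Let $F(p,e)$ and $\Xi(p,e)$ be defined for a finite-dimensional parameter $p$ near zero and $e$ on the unit sphere, with bounded derivatives up to order $m\ge2$. Suppose $\Xi(0,e)=e\cdot\xi$ with $\xi\neq0$. Then $p\mapsto\int F\operatorname{sgn}\Xi\,de$ has bounded derivatives up to order $m$ on a neighborhood of zero. The neighborhood and the bounds depend only on the original ones, on $m$, on the dimensions and on a lower bound for $|\xi|$.*

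*Proof.* Write $e=(v,\sqrt{1-v^2}\,\omega)$, where $v$ is the coordinate along $\xi$ and $\omega$ is uniform on the unit sphere of $\mathbb R^{d-1}$. The density $p_d(v)\propto(1-v^2)^{(d-3)/2}$ of $v$ is smooth and positive on $[-1/2,1/2]$.

For small $p$, $\Xi$ has the sign of $v$ when $|v|\ge1/2$, and $\partial_v\Xi\ge|\xi|/2$ when $|v|\le1/2$. So $\Xi$ has a single zero $v=\chi(p,\omega)$, whose derivatives are bounded by the implicit function theorem. The result follows from
$$\int F\operatorname{sgn}\Xi\,de=\int F\operatorname{sgn}v\,de-2\int\!\!\int_0^{\chi(p,\omega)}F\,p_d(v)\,dv\,d\omega .\qquad\square$$

Let $\mathcal L$ be the set of dyadic numbers in $[h^2,h^{1/(\nu_++d)}]$. For small $h$ it contains the scales used in Theorems 2 and 3. For $L\in\mathcal L$, let $b$ be the smallest dyadic number with $b\geq L^{1-\epsilon}$, and put
$$\eta=b^{\nu-1},\qquad\Delta=L^{\nu-(\nu+1)\epsilon},\qquad E_L=L^{-1-\epsilon}\,b^{(d-1)/2}\Delta^2 .$$
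The choices of $\epsilon$ and $M$ give
$$L/b\le L^\epsilon,\qquad\eta\le CL^\epsilon,\qquad\Delta\asymp b^\nu L^{-\epsilon},\qquad L^{2M\epsilon}\le L^{2\nu+2d}. \tag{A.2}$$
Also $b=o(R^2)$. Throughout, $L'$ denotes any of the scales $2^iL$, $0\le i\le I$, and $h$ is sufficiently small.

Decompose $Y=U+W$, where
$$U=\sum_{2^{-j}>b}Y_j,\qquad W=\sum_{2^{-j}\le b}Y_j .$$
The fields $U$ and $W$ are independent, and the restrictions of $W$ to two sets at distance at least $b$ are independent.

Fix a deterministic window $\mathcal B\subset D$. Call $U$ *regular* if $|U(x^*)|\le2BR^2$ and, on $\mathcal B$,
$$|\partial_dU|\ge\frac1{2B},\qquad b^{|\alpha|-1}|\partial^\alpha U|\le2B\quad\text{for }1\le|\alpha|\le2M+6 .$$
The zero set of a regular $U$ in $\mathcal B$ is the graph of a function $g_U$ with bounded gradient, and $g_U(y^*)-z^*=O(R^2)$. Define the tube
$$\mathcal T=\{(y,z)\in\mathcal B:\ |z-g_U(y)|\le(B^2+2B+8)\Delta\}.$$
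Call $F:\mathcal B\to\{-1,1\}$ *close to $U$* if $F=\operatorname{sgn}U$ outside $\mathcal T$.

**Lemma 4.** *If $U$ is regular and $F$ is close to $U$, then $|A_{L'}F|\le C\Delta/L$ on $\mathcal T$.*

*Proof.* The kernel satisfies $|A_{L'}|\le CL^{-d}$ and $|\nabla A_{L'}|\le CL^{-d-1}$. It vanishes unless $|x-x'|\le2L'$ and both points are within $3R/4$ of $x^*$.

Let $U(x)=0$ and $|x-x^*|\le 3R/4$. In polar coordinates,
$$A_{L'}(\operatorname{sgn}U)(x)=\frac12\int k(v)\Phi(L'v/b)\,dv,$$
where
$$\Phi(\tau)=\int w(x+b\tau e/2)\operatorname{sgn}\Big\{\int_0^1e\cdot\nabla U(x+sb\tau e)\,ds\Big\}de .$$
By Lemma 3, $\Phi$ has bounded derivatives up to order $2M+2$ near zero. The substitution $e\mapsto-e$ shows that $\Phi$ is odd. By (4), $k$ annihilates its Taylor polynomial of degree $2M+1$. Hence, by (A.2),
$$|A_{L'}(\operatorname{sgn}U)|\le C(L/b)^{2M+2}\le C\Delta/L$$
on the graph of $g_U$.

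The function $A_{L'}(\operatorname{sgn}U)$ has Lipschitz constant at most $C/L$, so it is $O(\Delta/L)$ throughout $\mathcal T$. Finally, $\mathcal T$ meets a ball of radius $2L'$ in volume at most $CL^{d-1}\Delta$. This gives $|A_{L'}(F-\operatorname{sgn}U)|\le C\Delta/L$. □

We use Lemma 4 through the identity
$$T_{F'}(L')-T_F(L')=\int(F-F')\,A_{L'}(F+F')\,dx, \tag{A.3}$$
which follows from (5) and the symmetry of the kernel.

**Lemma 5.** *If $U$ is regular, then uniformly for $L\le r\le2^{I+1}L$,*
$$E\{\gamma_S(r)\mid U\}=r\sum_{a,l=0}^MC_{al}\,\{r^{2\nu-2}\Lambda(r/b)\}^a(r/b)^{2l}+O(L^{2\nu+2d}).$$
*The coefficients do not depend on $r$, and $|C_{al}|\le C$, $|C_{10}|\ge R^{d-1}/C$.*

*Proof.* Put $\tau=r/b$ and write $W(x\pm re/2)=bt\pm rs/2$. Then $s$ and $t$ are independent centered normal variables, independent of $U$, with
$$\operatorname{var}s=\eta^2\frac{V(\tau)}{\tau^2},\qquad\operatorname{var}t=\frac{\eta^2}{2\nu}-\frac{\tau^2}4\operatorname{var}s . \tag{A.4}$$
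Both variances are $O(\eta^2)$, and neither depends on $x$ or $e$. By Fubini's theorem we may therefore use a single pair $(s,t)$ for all $x$ and $e$ when computing the conditional mean.

First regard $\tau,s,t$ as small real parameters. Put
$$\bar U=\tfrac12\{U(x+b\tau e/2)+U(x-b\tau e/2)\},\qquad U'=\int_{-1/2}^{1/2}e\cdot\nabla U(x+vb\tau e)\,dv .$$
Both are even in $\tau$. Fix $y$ with $|y-y^*|\le R/2$, write $x=(y,g_U(y)+bq)$, and define
$$\Psi(q,\kappa)=b^{-1}\bar U+t+\frac\kappa2(U'+s).$$
The two field values whose signs are compared are $b\Psi(q,\tau)$ and $b\Psi(q,-\tau)$.

By regularity, $\Psi$ has bounded derivatives up to order $2M+5$ in $(q,\kappa,\tau,s,t,e)$. It vanishes when $q=\kappa=\tau=t=0$. For small $\kappa$, $|\partial_q\Psi|\ge1/(4B)$ along the whole segment $|z-z^*|\le\sqrt R/2$. Thus $\Psi(\cdot,\kappa)$ has a unique zero $q(\kappa)$ there. This zero has bounded derivatives up to the same order in $(\kappa,\tau,s,t,e)$, and for fixed $\kappa$ it is even in $\tau$.

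The two signs differ between $q(-\tau)$ and $q(\tau)$. For $\tau>0$, the integral of $w\,dz$ over this interval is $r|\Xi|\bar w$, where
$$\Xi=\int_{-1}^1(\partial_\kappa q)(v\tau)\,dv,\qquad\bar w=\int_0^1w\big(y,\ g_U(y)+b\{vq(\tau)+(1-v)q(-\tau)\}\big)\,dv .$$
So, for small parameter values, the weighted measure of the pairs with different signs is $rH(\tau,s,t)$, with
$$H(\tau,s,t)=\iint|\Xi|\,\bar w\,de\,dy .$$

The function $H$ is even in $\tau$. When $\tau=t=0$,
$$\Xi=-\frac{e\cdot\nabla U+s}{\partial_dU},\qquad \bar w=w,$$
with everything evaluated at $(y,g_U(y))$. Lemma 3 with $F=\Xi\bar w$ shows that $H$ has bounded derivatives up to order $2M+2$ on a fixed neighborhood of zero. Moreover, $\frac12\partial_s^2\int|e\cdot\nabla U+s|\,de$ is the density of $e\cdot\nabla U$ at $-s$. Therefore
$$\tfrac12\partial_s^2H(0,0,0)=p_d(0)\int\frac{w}{|\partial_dU|\,|\nabla U|}\big(y,g_U(y)\big)\,dy\ \ge\ \frac{R^{d-1}}C, \tag{A.5}$$
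because $w(y,g_U(y))=1$ for $|y-y^*|\le R/C$.

Now take the expectation over $(s,t)$. The pair leaves the fixed neighborhood with probability at most $C\exp\{-1/(C\eta^2)\}$, which is smaller than any power of $L$. Inside it, replace $H$ by its Taylor polynomial of degree $2M+1$. Odd moments of $s$ and $t$ vanish, so
$$E\{\gamma_S(r)\mid U\}=r\,P(\tau^2,\operatorname{var}s,\operatorname{var}t)+O\{(\tau+\eta)^{2M+2}\}.$$
Here $P$ is a polynomial of degree at most $M$ with bounded coefficients, and its coefficient of $\operatorname{var}s$ is the left side of (A.5).

By Lemma 2 (c),
$$\operatorname{var}s=a_\nu r^{2\nu-2}\Lambda(\tau)+\eta^2V_0(\tau).$$
Insert this and (A.4) in $P$, and expand the resulting smooth even functions of $\tau$ to order $2M$. This gives the stated formula, with the remainder bounded by (A.2). Finally,
$$C_{10}=a_\nu\{\tfrac12\partial_s^2H(0,0,0)+O(\eta^2)\},$$
and $\eta^2=o(R^{d-1})$. □

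**Lemma 6.** *With high probability on $\mathcal E_B$, the following hold for the selected window and all $L\in\mathcal L$. The field $U$ is regular, $|g-g_U|\le\Delta$, $S$ is close to $U$, and*
$$T_S(2^iL)=\Gamma\,2^{i(2\nu-1)}+\sum_{(a,l)\in\mathcal J}2^{i\beta_{al}(\nu)}P_{al}(i)+O(E_L),\qquad0\le i\le I. \tag{A.6}$$
*Here $\Gamma$ does not depend on $i$ and $|\Gamma|\ge R^{d-1}L^{2\nu-1}/C$. Each $P_{al}$ is a polynomial of degree at most $M$ with coefficients $O(L^{2\nu-1+\epsilon})$.*

*Proof.* By Lemma 2 (b) and the Borel–Cantelli lemma, almost surely
$$\sup_D|\partial^\alpha Y_j|\le j\,2^{-j(\nu-|\alpha|)}$$
for all large $j$ and all $|\alpha|\le2M+6$. Since $\nu>1$, it follows that, as $L\to0$,
$$\sup_D|W|=o(\Delta),\qquad \sup_D|\nabla W|\to0,\qquad b^{|\alpha|-1}\sup_D|\partial^\alpha U|\to0\quad(2\le|\alpha|\le 2M+6).$$
With Lemma 1, this proves the first three claims.

To prove (A.6), fix a deterministic window and a scale $L$, and condition on a regular $U$.

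*The conditional mean.* Put $r=L'v$ in Lemma 5 and integrate against $k(v)$. By (4), all terms with $a=0$ disappear. If $\nu$ is not an integer, the term $(a,l)=(1,0)$ gives
$$C_{10}\,\widehat k(2\nu-1)\,(L')^{2\nu-1}.$$
If $\nu$ is an integer, then $\widehat k(2\nu-1)=0$. The factor $\log(L'/b)$ then drops out, and the same formula holds with the derivative $\widehat k'$ in place of $\widehat k$. In both cases the constant is nonzero by (4). This gives $\Gamma$.

A term with $(a,l)\in\mathcal J$ has the form $2^{i\beta_{al}(\nu)}P_{al}(i)$, where $P_{al}$ has degree at most $a$. Its coefficients are bounded by
$$CL^{2\nu-1}L^{(a-1)(2\nu-2)}(L/b)^{2l}\log^M(1/L)\le CL^{2\nu-1+\epsilon},$$
because $\nu-1>\epsilon$. So (A.6) holds for the conditional mean.

*The fluctuation.* Let $W^\circ$ be $W$ truncated pointwise to $[-\Delta,\Delta]$, and put $S^\circ=\operatorname{sgn}(U+W^\circ)$. By Lemma 2 (b) and $\Delta\asymp b^\nu L^{-\epsilon}$, the probability that $\sup_D|W|>\Delta$ is smaller than any power of $L$. Since $T_F$ is bounded, we may replace $S$ by $S^\circ$ both in $T_S$ and in its conditional mean.

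The function $S^\circ$ is close to $U$. Apply (A.3) with $F=S^\circ$ and $F'=\operatorname{sgn}U$. Split the integral according to a partition of the $y$-space into cubes of side $b$. There are $O(b^{1-d})$ terms, and by Lemma 4 each is bounded by $Cb^{d-1}\Delta^2/L$.

Given $U$, a term depends only on the values of $W$ at points whose $y$-coordinate is within $2L'\le b$ of its cube. It is therefore independent of all but a bounded number of the others. Hence
$$\operatorname{var}\{T_{S^\circ}(L')\mid U\}\le Cb^{d-1}\Delta^4/L^2=CL^{2\epsilon}E_L^2 .$$
By Chebyshev's inequality, the probability that $U$ is regular and (A.6) fails is $O(L^{2\epsilon})$.

This probability is bounded by a positive power of $h$, while the number of windows and scales is bounded by a power of $\log(1/h)$. A union bound covers all of them, including the selected window. □

## Appendix B. Proofs of Theorems in Section 3

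*Proof of Theorem 1.* (i) Work on $\mathcal E_B$. For every $\beta<\nu$, Lemma 1 gives $\mathcal D\le L_0^\beta+2B^2h$ for small $h$. Since $h=L_0^{\nu_++1}$, we have $\tilde\nu\geq\nu-\delta$ with high probability for every $\delta>0$. It remains to show that, for $0<\delta<1$, the event $\mathcal D\le\zeta:=L_0^{\nu+\delta}$ has vanishing probability on $\mathcal E_B$.

We first bound conditional variances. Let $\psi(x)=\int e^{i\lambda^Tx}\check\psi(\lambda)\,d\lambda$ be smooth and supported in the open unit ball, with $\psi(0)=1$. If $0<r\le1$ and all $|x_j-x|\ge r$, then for any coefficients $a_j$,
$$1=\int\Big\{1-\sum_ja_je^{i\lambda^T(x_j-x)}\Big\}r^d\check\psi(r\lambda)\,d\lambda .$$
By (A), $\int r^{2d}|\check\psi(r\lambda)|^2f(\lambda)^{-1}d\lambda\le Cr^{-2\nu}$. The Cauchy–Schwarz inequality therefore gives
$$\operatorname{var}\Big\{Z(x)-\sum_ja_jZ(x_j)\Big\}\ge r^{2\nu}/C. \tag{B.1}$$

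Consider the polynomials of degree at most $K$ that are bounded by 2 on $[0,L_0]$. In the uniform norm they have a $\zeta$-net $\mathcal N$ with at most $C\zeta^{-(K+1)}$ elements. Suppose $\mathcal D\le\zeta$. Since $h\le\zeta$, some $p\in\mathcal N$ is within $C\zeta$ of $g(y^*+te_1)$ on $[0,L_0]$. For a fixed integer $m$ and $t_j=jL_0/m$, it follows that
$$|Z(y^*+t_je_1,p(t_j))-u|\le C\zeta,\qquad j=1,\dots,m. \tag{B.2}$$

For a fixed window and a fixed $p$, these points are $L_0/m$-separated. By (B.1) and successive conditioning, (B.2) has probability at most $C_mL_0^{m\delta}$. Summing over windows and over $\mathcal N$ gives at most
$$C_mR^{-2d}L_0^{m\delta-(\nu+\delta)(K+1)},$$
which tends to zero if $m$ is large enough.

(ii) By (A), the Cameron–Martin space on $[0,1]$ contains the functions $1$ and $x$. Projecting on their span gives
$$Z(x)-u=Z_0(x)+\xi_0+\xi_1x,$$
where $Z_0$ is a $C^1$ process and $(\xi_0,\xi_1)$ is a nondegenerate normal vector independent of $Z_0$.

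With positive probability, $\xi_1>\sup|Z_0'|$. Condition on such a pair $(Z_0,\xi_1)$. The function $Z_0(x)+\xi_1x$ has a positive derivative, and $\xi_0$ has an everywhere positive conditional density. Hence the location $a$ of the unique zero of $Z-u$, when there is one, has a positive subprobability density on $(0,1)$. When this zero is present, $\mathcal E$ occurs and $S=\operatorname{sgn}(\cdot-a)$.

By absolute continuity, an estimator that is consistent on $\mathcal E$ must converge in probability to $\nu$ when applied to $\operatorname{sgn}(\cdot-a)$ with $a$ uniform on $(0,1)$. These data do not depend on the field, so there cannot be two different limits. □

*Proof of Theorems 2 and 3.* By Lemma 2 we take $Z-u=Y$. We work on $\mathcal E_B$ and on the event of Lemma 6. Theorem 1 gives $\tilde\nu\to\nu$. So, with high probability, $|\tilde\nu-\nu|\le\delta_0$ and
$$h\le L^{(d-1)/2}\Delta\ \ \text{in Theorem 2},\qquad n^{-1}\le L^{d-1+\epsilon}\Delta\ \ \text{in Theorem 3}. \tag{B.3}$$
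We first show in both cases that, with high probability,
$$\max_{0\le i\le I}|\widehat T(2^iL)-T_S(2^iL)|\le E_L. \tag{B.4}$$
Note that $E_L\ge L^{-\epsilon}L^{(d-3)/2}\Delta^2$.

In Theorem 2, $S$ and $S_h$ are both close to $U$, and they differ on a set of volume $O(h)$. By (A.3), Lemma 4 and (B.3),
$$|T_{S_h}(L')-T_S(L')|\le Ch\Delta/L\le CL^{(d-3)/2}\Delta^2 .$$
This proves (B.4).

In Theorem 3, we begin by showing that $|\tilde g-g|\le7\Delta$ with high probability. By equivalence of norms on polynomials, there is an integer $m=m(K,d)$ with the following property. If a cube $Q$ is divided into $m^{d-1}$ equal subcubes, then every nonzero polynomial $p$ of degree at most $K$ has constant sign and modulus at least $\frac12\sup_Q|p|$ on one of them.

For each such subcube $Q'$ of each $Q$, consider the two slabs
$$\{y\in Q',\ 0<z-g(y)<\Delta\},\qquad\{y\in Q',\ 0<g(y)-z<\Delta\}.$$
By (B.3), each has volume at least $L^{-\epsilon}/(Cn)$. Given the field, a fixed slab contains no site of the first half with probability at most $\exp(-L^{-\epsilon}/C)$. Take a union bound over the windows satisfying Lemma 1 (a), the scales in $\mathcal L$ satisfying (B.3), and their slabs. With high probability, every slab contains a site.

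By Lemma 1 (c), on each $Q$ there is a polynomial $p_0$ with $|p_0-g|\le\Delta$. So the minimum in (7) is at most $\Delta$. Suppose $\tilde g-p_0\ge\frac12\sup_Q|\tilde g-p_0|$ on $Q'$. At a site $(y_j,z_j)$ in the upper slab,
$$\tilde g(y_j)\le z_j+\Delta\le g(y_j)+2\Delta\le p_0(y_j)+3\Delta .$$
The case of negative sign uses the lower slab in the same way. Hence $\sup_Q|\tilde g-p_0|\le6\Delta$, and $|\tilde g-g|\le7\Delta$.

It follows that $\tilde S$ is close to $U$ and that $G$ is supported in $\mathcal T$. Condition on all the $Y_j$ and on the first half. By (5), the statistic (8) is then unbiased for $T_S(L')$. The usual variance bound for a $U$-statistic of order two shows that its conditional variance is at most
$$\frac Cn\int G^2\big\{(A_{L'}\tilde S)^2+(A_{L'}G)^2\big\}\,dx+\frac C{n^2}\iint A_{L'}(x,x')^2G(x)^2G(x')^2\,dx\,dx' .$$
The tube has volume $O(\Delta)$ and meets a ball of radius $2L'$ in volume $O(L^{d-1}\Delta)$. By Lemma 4, applied to $S$ and $\tilde S$, and by (B.3), the variance is at most
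$$C\Big(\frac{\Delta^3}{nL^2}+\frac{\Delta^2}{n^2L^{d+1}}\Big)\le CL^{d-3}\Delta^4\le CL^{2\epsilon}E_L^2 .$$
Chebyshev's inequality gives (B.4).

We finish both proofs together. Let $\mathcal C(\mu)=\sum_i\pi_i(\mu)\widehat T(2^iL)$. By (A.6) and (B.4), uniformly in $\mu\in\Theta$,
$$\mathcal C(\mu)=\Gamma\,\Pi_\mu(2^{2\nu-1})+\mathcal R(\mu)+O(E_L),$$
where
$$\mathcal R(\mu)=\sum_{(a,l)\in\mathcal J}\sum_{i=0}^I\pi_i(\mu)2^{i\beta_{al}(\nu)}P_{al}(i).$$
Each $2^{\beta_{al}(\nu)}$ is a root of $\Pi_\nu$ of multiplicity at least $M+1$, and $\deg P_{al}\le M$. Hence $\mathcal R(\nu)=0$. Since the $\pi_i$ are smooth,
$$|\mathcal R(\mu)|\le CL^{2\nu-1+\epsilon}|\mu-\nu|=o(|\Gamma|)\,|\mu-\nu| .$$

The set over which (6) minimizes contains $\nu$, and on this set $|\mu-\nu|\le2\delta_0$. There, for $(a,l)\in\mathcal J$,
$$\beta_{al}(\mu)-(2\nu-1)\ge2\min(\nu_--1,1)-4\delta_0=12\delta_0 .$$
Therefore $|\Pi_\mu(2^{2\nu-1})|\ge|\mu-\nu|/C$. As $|\mathcal C(\hat\nu)|\le|\mathcal C(\nu)|=O(E_L)$, we conclude that
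$$|\hat\nu-\nu|\le\frac{CE_L}{|\Gamma|}\le L^{(d-1)/2-(2\nu_++d+3)\epsilon}$$
for small $h$. In Theorem 2, $\log L/\log h\to2/(2\nu+d-1)$. In Theorem 3, $\log L/\log n\to-1/(\nu+d-1)$. Both results follow when $(2\nu_++d+3)\epsilon<\delta$. □

To prove Theorem 4, we use the following lemma. Let $P_\nu^n$ be the law of the sites and the signs when $Z-u=Y$.

**Lemma 7.** *Let $\delta>0$. Uniformly over designs with $n$ sites and over $\nu,\nu'\in\Theta$ with $0\le\nu'-\nu\le1/\log n$,*
$$\|P^n_\nu-P^n_{\nu'}\|_{\rm TV}\le C(\nu'-\nu)\,n^{\rho(\nu)+\delta}+C/n .$$

*Proof.* We may condition on the sites and take $n$ large. We show that the signs can be recovered from a small number of adaptively chosen Gaussian measurements.

Put $\kappa=\delta/d$, $t_j=2^{-j}$ and $J=\lceil3\log_2n\rceil$, and fix an integer $m\ge3/\kappa$. Let $\mathcal G$ be the event that
$$\sup_D|\partial^\alpha Y_j|\le t_j^{\nu-|\alpha|}\log n\qquad(j<J,\ |\alpha|\le m)$$
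and that
$$\sup_D\Big|\sum_{j\ge J}Y_j\Big|\le n^{-3},\qquad\min_i|Y(x_i)|>n^{-2}.$$
By Lemma 2 (b) and the bounded density of $Y(x_i)$, we have $P(\mathcal G^c)\le C/n$ under both $\nu$ and $\nu'$.

*The exploration.* For each $j<J$, partition $D$ into equal cubes with side between $t_jn^{-\kappa}/2$ and $t_jn^{-\kappa}$. Initially every site is active and has a running value $v_i=0$. At stage $j=0,\dots,J-1$, do the following.

1. In each cube containing an active site, record the derivatives of $Y_j$ of order less than $m$ at the center. Let $N_j$ be the number of these cubes.
2. For each active site, add to $v_i$ the value at $x_i$ of the corresponding Taylor polynomial.
3. Make the site inactive if $|v_i|>a_j:=t_j^\nu\log n+n^{-2}$.

The same procedure is used under both parameter values.

On $\mathcal G$, the Taylor errors add up to $O(n^{-3}\log^2n)$. Also $\sum_{l>j}t_l^\nu\le t_j^\nu$. So after step 2 of stage $j$, each active site satisfies $|Y(x_i)-v_i|\le a_j$. A site that becomes inactive therefore has $S(x_i)=\operatorname{sgn}v_i$. The same holds for a site that is active at the end, since its error is less than $n^{-2}$. Thus on $\mathcal G$ the signs are a fixed function of the record.

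*The size of the record.* On $\mathcal G$, a site that is active at the start of stage $j$ has $|Y(x_i)|\le Ca_j$. The gradient of $\sum_{l<J}Y_l$ is at most $C\log n$, because $\nu_->1$. Hence $|Y|\le C(t_j\log n+n^{-2})$ at the center of the cube containing that site. Off $\mathcal G$ we use $N_j\le n$. Counting first sites and then centers gives
$$E_\nu N_j\le C(nt_j^\nu\log n+1),\qquad E_\nu N_j\le Cn^{\kappa d}t_j^{-d}(t_j\log n+n^{-2})+C .$$
Use the first bound if $t_j\le n^{-1/(\nu+d-1)}$ and the second otherwise. In both cases
$$E_\nu N_j\le Cn^{2\rho(\nu)+\delta}\log n. \tag{B.5}$$

*Relative entropy.* The cubes used at stage $j$ depend only on the earlier record, which is independent of $Y_j$. Given that record, the new measurements form a centered normal vector of dimension at most $CN_j$. By (A.1), its covariance matrices $\Sigma$ under $\nu$ and $\Sigma'$ under $\nu'$ satisfy
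$$2^{-2J(\nu'-\nu)}\Sigma\preceq\Sigma'\preceq\Sigma .$$
The two matrices have the same range, and $J(\nu'-\nu)$ is bounded. Simultaneous diagonalization bounds the conditional Kullback–Leibler divergence by $CN_j(\nu'-\nu)^2\log^2n$.

By the chain rule and (B.5), the divergence between the two laws of the whole record is at most
$$C(\nu'-\nu)^2n^{2\rho(\nu)+\delta}\log^4n .$$
Pinsker's inequality and $P(\mathcal G^c)\le C/n$ complete the proof. □

*Proof of Theorem 4.* By Lemma 2 we may take $Z-u=Y$ for every $\nu$. Add the corners $(0,\dots,0)$ and $(1,\dots,1)$ to the design, and let $\mathcal E_0$ be the event that their signs differ. The two field values are independent, so $P_\nu(\mathcal E_0)=1/2$. Also $\mathcal E_0\subset\mathcal E$ almost surely.

Suppose that the set in the theorem has positive outer measure. Then it has positive outer measure in an interval $\Theta'\subset\Theta$ on which $\rho$ varies by at most $\delta/4$. Put $\rho^*=\sup_{\Theta'}\rho$ and $r_n=n^{-\rho^*-\delta/2}$. Define
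$$\psi_n(\nu)=P_\nu\big(\mathcal E_0\cap\{|\nu_n^*-\nu|\le r_n\}\big)\quad\text{for }\nu\in\Theta',$$
and $\psi_n=0$ elsewhere. Since $n^{-\rho(\nu)-\delta}\le r_n$ on $\Theta'$, the measurable set $\mathcal S=\{\nu:\psi_n(\nu)\to1/2\}$ has Lebesgue measure $|\mathcal S|>0$.

The events defining $\psi_n(\nu)$ and $\psi_n(\nu+3r_n)$ are disjoint subsets of $\mathcal E_0$, and they depend only on the enlarged data. Lemma 7, with $n+2$ sites and $\delta/4$ in place of $\delta$, gives
$$\psi_n(\nu)+\psi_n(\nu+3r_n)\le\tfrac12+o(1)$$
uniformly in $\nu$.

Integrate this inequality over $\mathcal S$. The integral of the first term tends to $|\mathcal S|/2$ by dominated convergence. So does the integral of the second, because the symmetric difference of $\mathcal S$ and $\mathcal S+3r_n$ has measure tending to zero. Thus $|\mathcal S|\le|\mathcal S|/2$, a contradiction. □
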